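# Continuous Time Jump Markov Decision Processes: One Discrete-Event Policy for All Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feinberg (2004) proved that, for a fixed positive discount rate, every strategy in a continuous time jump Markov decision process (CTJMDP) has the same occupation measures as a randomized policy that selects actions only at jump epochs. We strengthen this reduction so that one policy, which observes the jump times, serves all finite horizons, with or without discounting. The state and action spaces are Borel, the jump rates are bounded at each state, and the initial distribution is fixed. If all jump rates are at least $\lambda>0$, the undiscounted occupation measures differ by at most $1/(2\lambda)$ on every set and at every horizon. The constant $1/2$ is best possible. For arbitrary rates, the bound increases by at most the expected time spent at rates below $\lambda$. With discounting, the constructed policy also retains the exact equality at the infinite horizon. For bounded reward rates, we deduce a reduction for average rewards under a condition on the time spent at small jump rates. We also show that Feinberg's proposed assumption, a positive lower bound on the rates at each state, is not sufficient for average rewards.

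*Key words:* continuous time jump Markov decision process; semi-Markov decision process; occupation measure; average reward

## 1. Introduction

A strategy in a CTJMDP may change its action at any time. If each action must be kept until the next jump, the model becomes a semi-Markov decision process with exponential sojourn times (ESMDP). This paper estimates what is lost under this restriction.

For a discount rate $\alpha>0$ and an infinite horizon, nothing is lost. Theorem 4.5 of Feinberg (2004) constructs, for each strategy, an ESMDP policy with the same discounted occupation measures. Feinberg (2012) removed the boundedness of jump rates from this result. Guo and Zhang (2017) and Piunovskiy (2015) obtained reductions for total undiscounted costs. Piunovskiy (2015, 2018) also showed that additional Poisson decision epochs suffice for total costs in general; see Piunovskiy and Zhang (2020) for this theory.

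These reductions match total occupation measures, but not the times at which the occupation is accumulated. The policy that is exact for a discount rate $\alpha>0$ can have an undiscounted error on $[0,T]$ that is linear in $T$ (Remark 5.2). Feinberg (2004, §9) asked what holds for average rewards, and suggested that the approach applies if the jump rates have a positive lower bound at each state. Finite unichain models were treated in Feinberg (2002).

Our main result is Theorem 4.6. For every strategy $\pi$ and every $\alpha\ge0$, it gives one ESMDP policy $\sigma$ such that, for all $T<\infty$ and all $\lambda>0$,
$$
\sup_\Gamma\big|H^\pi_{\alpha,T}(\Gamma)-H^\sigma_{\alpha,T}(\Gamma)\big|
\le\frac1{2\lambda}+\int\Big(1-\frac{\alpha+q}{\lambda}\Big)^+dH^\pi_{\alpha,T}. \tag{1.1}
$$
Here $q$ is the jump rate and $H_{\alpha,T}$ is the occupation measure on $[0,T]$ discounted at rate $\alpha$. For $\alpha>0$, the same policy satisfies $H^\sigma_{\alpha,\infty}=H^\pi_{\alpha,\infty}$, so the theorem contains the known discounted reduction. We assume Borel spaces, a fixed initial distribution, and rates that are bounded at each state. No continuity, compactness, ergodicity, or nonexplosion is required.

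For finite horizons, the two types of control are known as late and early scheduling. Neuhäußer et al. (2009) showed that their values can differ, Rabe and Schewe (2011) established the existence of optimal schedulers for time-bounded reachability, and Butkova et al. (2015) approximated both values by uniformization. See also Zhong (2026) on the cost of holding actions fixed. Feinberg et al. (2022) reproduced all time marginals by Markov policies under a nonexplosion condition, but those policies change actions between jumps. To our knowledge, a bound that covers every strategy and is uniform in the horizon is new.

The proof simulates $\pi$ by a planar Poisson process, as in Lewis and Shedler (1979) and Brémaud and Massoulié (1996), and reuses its unread part, as in Popov and Teixeira (2015). The additional idea is to insert each real sojourn time into that process. The resulting invariance is in the spirit of Burke (1956) and of the exponential recursion of Gaver and Lewis (1980).

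Section 2 defines the models, and §3 describes the construction informally. Section 4 proves (1.1). Section 5 shows that neither of its two constants can be decreased and that the policy must observe time. Section 6 deals with average rewards.

## 2. Definitions

A CTJMDP is given by $\{X,A,D(x),q(\cdot|x,a)\}$, where

(i) $X$ and $A$ are Borel state and action spaces;

(ii) $D(x)$ is the set of actions available at $x$, and the graph of $D$ is Borel and contains the graph of a Borel mapping $\varphi:X\to A$;

(iii) $q(\cdot|x,a)$ is a finite kernel on $X$ with $q(\{x\}|x,a)=0$, and $q(x,a)=q(X|x,a)$ satisfies $\sup_{a\in D(x)}q(x,a)<\infty$ for each $x$.

An initial distribution $\mu$ is fixed throughout.

A history is a sequence $h_n=(x_0,\xi_0,a_0,x_1,\dots,x_n)$. Here $\xi_k$ is the sojourn time in $x_k$, and $a_k$ is the action that ends this sojourn. A *strategy* $\pi$ is a sequence of transition probabilities $\pi_n(da|h_n,t)$ concentrated on $D(x_n)$, where $t$ is the time since the last jump. It defines the law
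$$
\mathbb P^\pi\{\xi_n\in dt,\ a_n\in da,\ x_{n+1}\in dy\mid h_n\}=S_n(t)\,q(dy|x_n,a)\,\pi_n(da|h_n,t)\,dt, \tag{2.1}
$$
where
$$
S_n(t)=\exp\Big(-\int_0^t\!\int_Aq(x_n,a)\,\pi_n(da|h_n,s)\,ds\Big).
$$
The remaining probability is assigned to $\xi_n=\infty$. This class includes the usual history-dependent randomized (relaxed) strategies. We put $t_0=0$ and $t_{n+1}=t_n+\xi_n$.

An *ESMDP strategy* $\sigma$ selects $a_n\in D(x_n)$ at the $n$th jump epoch $\tau_n$, possibly at random and using the entire past. The action is kept for an exponential time $\eta_n$ with rate $q(x_n,a_n)$, which is infinite if the rate is zero. The next state is drawn independently from $q(\cdot|x_n,a_n)/q(x_n,a_n)$, and $\tau_{n+1}=\tau_n+\eta_n$, with $\tau_0=0$.

We call $\sigma$ a *timed Markov policy* if $a_n$ is drawn from a transition probability $\sigma_n(\cdot|x_n,\tau_n)$. Such a policy is a randomized Markov policy in a discrete-time model with states $(x,s)$ and the original action sets.

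Let $V=\{0,1,\dots\}\times X\times A$. For $\alpha\ge0$, $T\le\infty$, and Borel $\Gamma\subseteq V$, define
$$
H^\pi_{\alpha,T}(\Gamma)=\sum_{n=0}^\infty\mathbb E^\pi\int_{t_n\wedge T}^{t_{n+1}\wedge T}e^{-\alpha s}\int_AI\{(n,x_n,a)\in\Gamma\}\,\pi_n(da|h_n,s-t_n)\,ds. \tag{2.2}
$$
Nothing is counted after an explosion. The measure $H^\sigma_{\alpha,T}$ is defined in the same way, with $\tau_n$ in place of $t_n$ and the point mass at $a_n$ in place of $\pi_n$. The expected reward for a reward rate $r$ is $\int r\,dH_{\alpha,T}$. For $T<\infty$, put
$$
d_{\alpha,T}(\pi,\sigma)=\sup_\Gamma\big|H^\pi_{\alpha,T}(\Gamma)-H^\sigma_{\alpha,T}(\Gamma)\big|.
$$
This number bounds the difference of the expected rewards for every measurable $r$ with values in $[0,1]$. We omit the index $\alpha$ when $\alpha=0$.

## 3. Informal description of the construction

At each real jump, the controller simulates one sojourn under $\pi$ and applies the action that ends the simulated sojourn. This reproduces the states and actions of $\pi$. However, if the simulation is independent of the real sojourn times, the simulated and real clocks drift apart like a random walk.

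To prevent this, the controller keeps the randomness used for simulation on a tape. Each simulated sojourn consumes an initial piece of the tape. Each real sojourn is converted into a piece of tape of the same length and attached at the front. A long real sojourn is therefore compensated by long simulated sojourns later.

The tape remains independent of the simulated past, so the simulation is exact. If all rates are at least $\lambda$, the two clocks always differ by $Y-Z$, where $Y$ and $Z$ are exponential with rate $\lambda$. Reversing the construction shows that $Y$ and $Z$ are positively dependent, which gives the constant $1/2$.

## 4. Reduction of CTJMDPs to ESMDPs for all horizons

Fix $\alpha\ge0$ and a strategy $\pi$. Write $\rho=\alpha+q$ and $H_T=H^\pi_{\alpha,T}$.

We first replace discounting by killing. Add a state $\Delta$, at which the process ends, and a transition to $\Delta$ with rate $\alpha$ from every state-action pair. By induction from (2.1), this multiplies the law of $h_n$ on $\{x_n\in X\}$ by $e^{-\alpha t_n}$, and it multiplies $S_n(t)$ by $e^{-\alpha t}$. Thus $H_T$ is the undiscounted occupation measure of the killed model. The same is true for ESMDP strategies.

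We work in the killed model through the proof of Theorem 4.6. Step $n$ is *reached* if $t_n<\infty$ and $x_n\in X$. Otherwise we put $t_{n+1}=\infty$.

The first lemma is a finite-horizon form of Lemma 4.2 in Feinberg (2004).

**Lemma 4.1.** *For measurable $f\ge0$ on $V$ and $T\le\infty$,*
$$
\sum_n\mathbb E^\pi\big[f(n,x_n,a_n);\ t_{n+1}\le T,\ t_{n+1}<\infty\big]=\int f\rho\,dH_T.
$$

*Proof.* Given $h_n$ at a reached step, the $n$th terms on both sides equal
$$
\int_0^{(T-t_n)^+}e^{-\alpha t}S_n(t)\int_Af(n,x_n,a)\rho(x_n,a)\,\pi_n(da|h_n,t)\,dt. \qquad\square
$$

A *tape* is a set of points $(y,u)\in(0,\infty)^2$ that has finitely many points in each bounded rectangle and infinitely many below each positive level. We call $y$ the position and $u$ the height of a point. The notation $\Pi+s$ means that $s$ is added to all positions. A *Poisson tape* is a Poisson process of unit intensity on $(0,\infty)^2$. Almost surely it is a tape and its points have distinct positions.

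Let $\kappa(da|y)$ be a transition probability, and let $c$ be a bounded nonnegative measurable function of the action. Label each point $(y,u)$ of a Poisson tape $\Pi$ independently with an action $b$ drawn from $\kappa(\cdot|y)$. Call the point *active* if $u\le c(b)$.

Let $\xi$, $u$, and $a$ be the position, height, and label of the leftmost active point, with $\xi=\infty$ if there is none. Let $L$ consist of the points to the left of $\xi$. Let $R$ consist of the points to the right of $\xi$, shifted by $-\xi$. Labels are discarded in $L$ and $R$.

**Lemma 4.2.** (a) *On $\{\xi<\infty\}$, the pair $(\xi,a)$ has the law*
$$
\exp\Big(-\int_0^t\!\int_A c(b)\,\kappa(db|s)\,ds\Big)\,c(a)\,\kappa(da|t)\,dt.
$$

(b) *Given $(\xi,a,L)$ with $\xi<\infty$, the height $u$ is uniform on $(0,c(a)]$, and $R$ is a Poisson tape independent of $u$.*

(c) *If $c$ is a positive constant, then $\xi$ is exponential with rate $c$. Given $\xi$, the set $L$ is a unit Poisson process on $(0,\xi)\times(c,\infty)$.*

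*Proof.* The labeled points form a Poisson process with intensity $dy\,du\,\kappa(db|y)$. We use the Mecke equation (Last and Penrose 2018, Chapter 4): for a Poisson process $\Phi$ with diffuse $\sigma$-finite intensity $m$ and measurable $f\ge0$,
$$
\mathbb E\sum_{z\in\Phi}f(z,\Phi\setminus\{z\})=\int\mathbb Ef(z,\Phi)\,m(dz).
$$
Let $\Pi_{<t}$ and $\Pi_{>t}$ be the parts of $\Pi$ on the two sides of $t$. Let $C_t$ be the event that $\Pi_{<t}$ has no active point. Then, for $f\ge0$,
$$
\mathbb E[f(\xi,a,u,L,R);\xi<\infty]=\int_0^\infty\!dt\int_A\kappa(da|t)\int_0^{c(a)}\!du\;\mathbb E[f(t,a,u,\Pi_{<t},\Pi_{>t}-t);C_t].
$$
The tape $\Pi_{>t}-t$ is Poisson and independent of the labeled points to the left of $t$. The probability of $C_t$ is the exponential factor in (a). This proves (a) and (b). If $c$ is constant, $C_t$ is the event that $(0,t)\times(0,c]$ is empty, which gives (c). $\square$

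We now construct a controller for the killed ESMDP, which we call the *real system*. Draw $x_0$ from $\mu$ and an independent Poisson tape $\Pi_0$. At a reached step $n$, the controller holds a simulated history $h_n$ and a tape $\Pi_n$, and proceeds as follows.

1. It labels $\Pi_n$ with $\kappa=\pi_n(\cdot|h_n,\cdot)$ and $c=\rho(x_n,\cdot)$, and obtains $\xi_n,a_n,u_n,L_n,R_n$. If $\xi_n=\infty$, the simulation stops and the real system follows $\varphi$ from this step on.

2. Otherwise $\rho_n=\rho(x_n,a_n)>0$. The controller applies $a_n$ to the real system, observes $\eta_n$ and $x_{n+1}$, and sets $h_{n+1}=(h_n,\xi_n,a_n,x_{n+1})$.

3. It draws a fresh unit Poisson process $F_n$ on $(0,\eta_n)\times(\rho_n,\infty)$ and sets
$$
\Pi_{n+1}=F_n\cup\{(\eta_n,u_n)\}\cup(R_n+\eta_n). \tag{4.1}
$$

The symbols $\mathbb P$ and $\mathbb E$ refer to this construction. The simulated jump epochs are $t_n$, and the real ones are $\tau_n$. Put $G_n=(h_n,L_0,\dots,L_{n-1})$. For $\Gamma\subseteq V$, let $J_\Gamma(s)$ be the indicator of the event that $\tau_n\le s<\tau_{n+1}$ and $(n,x_n,a_n)\in\Gamma$ for some $n$.

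**Lemma 4.3.** (a) *Given $G_n$ with $t_n<\infty$, the tape $\Pi_n$ is Poisson. Given $G_{n+1}$ with $t_{n+1}<\infty$, the time $\eta_n$ is exponential with rate $\rho_n$.*

(b) *The simulated histories have the law defined by $\pi$.*

(c) *There is a timed Markov policy $\sigma$ such that $H^\sigma_{\alpha,T}(\Gamma)=\mathbb E\int_0^TJ_\Gamma(s)\,ds$ for all $\Gamma$ and all $T\le\infty$.*

*Proof.* Suppose that $\Pi_n$ is Poisson given $G_n$, as is the case for $n=0$. Lemma 4.2(a) and step 2 show that $(\xi_n,a_n,x_{n+1})$ has the law prescribed by $\pi$.

Now condition on $G_{n+1}$. By Lemma 4.2(b) and steps 2 and 3, the objects $(\eta_n,F_n)$, $u_n$, and $R_n$ are independent. Their laws are those of $(\xi,L)$, $u$, and $R$ in Lemma 4.2 with the constant $c=\rho_n$. Formula (4.1) reassembles a tape from these parts, so $\Pi_{n+1}$ is Poisson. This proves (a) and (b) by induction.

For (c) we use the argument of Derman and Strauch (1966). Let $\sigma_n(\cdot|x,s)$ be a regular conditional distribution of the real action $a_n$ given $(x_n,\tau_n)=(x,s)$. Replace it by the point mass at $\varphi(x)$ wherever it is not concentrated on $D(x)$. Given the entire past and $a_n$, the law of $(\eta_n,x_{n+1})$ depends only on $(x_n,a_n)$. By induction, $(\tau_n,x_n,a_n)$ therefore has the same law under $\sigma$ as in the real system. These laws determine the occupation measures. $\square$

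The policy $\sigma$ is now defined. The following objects are used only to analyze it. Fix $T<\infty$, $\lambda>0$, and an integer $N\ge1$. Let $V_N$ be the part of $V$ where $n<N$, and put
$$
\nu=\#\{k<N:t_{k+1}\le T\},\qquad
w=(T-t_\nu)\,I\{\nu<N,\ x_\nu\in X\},\qquad U=t_\nu+w.
$$
Then $U\le T$ and $\mathbb EU=H_T(V_N)$.

Let $L^*$ be the part of $\Pi_\nu$ with positions at most $w$. Let $\Pi^*$ be the remaining part, shifted by $-w$. Call a point *low* if its height is at most $\lambda$, and let $\ell(\Pi)$ be the least position of a low point of a tape $\Pi$. Put
$$
Y_k=\ell(\Pi_k),\qquad Z=Y_0,\qquad Y=\ell(\Pi^*).
$$

**Lemma 4.4.** $\mathbb E(Y-Z)^+\le1/(2\lambda)$.

*Proof.* We first show that $\Pi^*$ is a Poisson tape independent of $G^*=(\nu,G_\nu,L^*)$. For $k\le N$, let $w_k=(T-t_k)I\{k<N,\ x_k\in X\}$, which is a function of $G_k$. The event $\{\nu=k\}$ occurs exactly when $t_k\le T$ and $\Pi_k$ has no active point with position in $(0,w_k]$. Given $G_k$, the part of $\Pi_k$ beyond $w_k$ is Poisson and independent of the labeled points up to $w_k$. Summing over $k$ proves the claim. In particular, $Y$, like $Z$, is exponential with rate $\lambda$.

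Next we reverse the construction. Let $B^*\Pi=L^*\cup(\Pi+w)$. For $k<\nu$, define $B_k\Pi$ as follows. Find the least position $\eta$ of a point of $\Pi$ with height at most $\rho_k$. Delete the points strictly to the left of $\eta$, shift the others by $\xi_k-\eta$, and add $L_k$. These mappings are determined by $G^*$. By (4.1), $\Pi_k=B_k\Pi_{k+1}$, and hence
$$
\Pi_0=B_0\cdots B_{\nu-1}B^*\Pi^*. \tag{4.2}
$$

Write $\Pi\preceq\Pi'$ if the two tapes coincide strictly to the left of $\ell(\Pi)$. This relation implies $\ell(\Pi)\le\ell(\Pi')$, and it is clearly preserved by $B^*$. To see that $B_k$ preserves it, let $\Pi\preceq\Pi'$ and let $\eta$ be the position found in $\Pi$.

If $\eta<\ell(\Pi)$, the same position is found in $\Pi'$. The two images then coincide to the left of $\ell(\Pi)-\eta+\xi_k$, where $B_k\Pi$ has a low point.

If $\eta\ge\ell(\Pi)$, then $\Pi$ has a low point at position $\eta$. This is immediate when $\eta=\ell(\Pi)$. When $\eta>\ell(\Pi)$, the low point at $\ell(\Pi)$ has height greater than $\rho_k$, so $\rho_k<\lambda$ and the point found at $\eta$ is low. Thus $\ell(B_k\Pi)\le\xi_k$, and to the left of $\xi_k$ both images equal $L_k$.

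In both cases $B_k\Pi\preceq B_k\Pi'$.

The Poisson tape $\Pi^*$ is determined by three independent objects: the number $Y$, the low points shifted by $-Y$, and the points that are not low. Let $\Xi$ consist of the last two objects and $G^*$. Then $\Xi$ is independent of $Y$. Let $\Pi^*(y)$ be the tape obtained by replacing $Y$ with $y>0$. If $y\le y'$, then $\Pi^*(y)\preceq\Pi^*(y')$. By (4.2), $Z=g(\Xi,Y)$ for a function $g$ that is nondecreasing in its second argument.

Two nondecreasing functions of the same real random variable have nonnegative covariance. Applying this conditionally on $\Xi$ gives
$$
\mathbb P\{Y>s,\ Z>s\}\ge\mathbb P\{Y>s\}\,\mathbb P\{Z>s\}=e^{-2\lambda s}.
$$
Hence $\mathbb E(Y\wedge Z)\ge1/(2\lambda)$, and $\mathbb E(Y-Z)^+=1/\lambda-\mathbb E(Y\wedge Z)\le1/(2\lambda)$. $\square$

**Lemma 4.5.** *The real and simulated clocks satisfy*
$$
\mathbb E(\tau_\nu-U)^+\le\frac1{2\lambda}+\int_{\{\rho>0\}}\Big(1-\frac\rho\lambda\Big)^+dH_T.
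$$

*Proof.* For $k<\nu$, put $c_k=(\eta_k-Y_{k+1})I\{\rho_k<\lambda\}$.

If $\rho_k\ge\lambda$, then $F_k$ has no low points. The first low point of $\Pi_{k+1}$ is then a low point of $\Pi_k$ shifted by $\eta_k-\xi_k$, so $Y_{k+1}\ge Y_k+\eta_k-\xi_k$. If $\rho_k<\lambda$, the active point is low, so $Y_k\le\xi_k$ and $Y_{k+1}\le\eta_k$. In both cases $c_k\ge0$ and
$$
\eta_k-\xi_k\le Y_{k+1}-Y_k+c_k.
$$
Also $Y_\nu\le w+Y$. Summing over $k<\nu$ gives
$$
\tau_\nu-U\le Y-Z+\sum_{k<\nu}c_k. \tag{4.3}
$$

The event $\{k<\nu\}$ is determined by $G_{k+1}$. On this event, Lemma 4.3(a) gives $\mathbb E[c_k|G_{k+1}]=(1/\rho_k-1/\lambda)^+$. By Lemma 4.1, the expectation of the sum in (4.3) is the integral of $(1-\rho/\lambda)^+$ over $V_N\cap\{\rho>0\}$ with respect to $H_T$. Lemma 4.4 completes the proof. $\square$

**Theorem 4.6.** *For every $\alpha\ge0$ and every strategy $\pi$, there is a timed Markov policy $\sigma$, depending on $\mu$, $\pi$, and $\alpha$, with the following properties.*

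(i) *For all $T<\infty$ and all $\lambda>0$,*
$$
d_{\alpha,T}(\pi,\sigma)\le\frac1{2\lambda}+\int\Big(1-\frac{\alpha+q}{\lambda}\Big)^+dH^\pi_{\alpha,T}. \tag{4.4}
$$

(ii) *If $\alpha+\inf_{a\in D(x)}q(x,a)>0$ for every $x$, and in particular if $\alpha>0$, then $H^\sigma_{\alpha,\infty}=H^\pi_{\alpha,\infty}$.*

*Proof.* Take $\sigma$ from Lemma 4.3(c).

(i) Let $\Gamma\subseteq V_N$. Apply Lemma 4.1 with $f=I_{\Gamma\cap\{\rho>0\}}/\rho$, and use $\mathbb E[\eta_k|G_{k+1}]=1/\rho_k$. This gives
$$
H_T(\Gamma\cap\{\rho>0\})=\mathbb E\sum_{k<\nu}\eta_kI_\Gamma(k,x_k,a_k)=\mathbb E\int_0^{\tau_\nu}J_\Gamma(s)\,ds. \tag{4.5}
$$
Put $\delta=H_T(V_N\cap\{\rho=0\})$. For $\Gamma=V_N$, formula (4.5) reads $\mathbb E\tau_\nu=\mathbb EU-\delta$. Therefore
$$
\mathbb E(U-\tau_\nu)^+=\delta+\mathbb E(\tau_\nu-U)^+. \tag{4.6}
$$

We also have, on every trajectory,
$$
-(U-\tau_\nu)^+\le\int_0^{\tau_\nu}J_\Gamma(s)\,ds-\int_0^TJ_\Gamma(s)\,ds\le(\tau_\nu-U)^+. \tag{4.7}
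$$
The upper bound holds because $U\le T$. For the lower bound, either $U=T$, or else $\nu=N$ or $x_\nu=\Delta$. In the last two cases $J_\Gamma$ vanishes after $\tau_\nu$.

Formulas (4.5)–(4.7) and Lemma 4.3(c) imply
$$
\big|H_T(\Gamma)-H^\sigma_{\alpha,T}(\Gamma)\big|\le\delta+\mathbb E(\tau_\nu-U)^+.
$$
Since $(1-\rho/\lambda)^+=1$ on $\{\rho=0\}$, Lemma 4.5 bounds this quantity by the right-hand side of (4.4). For an arbitrary $\Gamma$, apply the result to $\Gamma\cap V_N$ and let $N\to\infty$.

(ii) Under the stated condition, $H_\infty\{\rho=0\}=0$, and $\xi_n<\infty$ almost surely at every reached step. Thus the simulation continues as long as the real system does. Lemma 4.1 with $T=\infty$ gives
$$
H_\infty(\Gamma)=\mathbb E\sum_{n:\,t_{n+1}<\infty}\eta_nI_\Gamma(n,x_n,a_n)=\mathbb E\int_0^\infty J_\Gamma(s)\,ds=H^\sigma_{\alpha,\infty}(\Gamma). \qquad\square
$$

For $\alpha>0$, multiplying the measures in (ii) by $\alpha+q$ gives the equality in Theorem 4.5 of Feinberg (2004). If only (ii) is needed, the dependence on time can be removed as in Lemma A.2 of that paper. The new assertion is (i), which the same policy satisfies for all $T$ and $\lambda$ simultaneously.

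**Corollary 4.7.** *Suppose that $q(x,a)\ge\lambda>0$ for all $x$ and $a\in D(x)$. For every strategy $\pi$, there is a timed Markov policy $\sigma$ with*
$$
\sup_{T<\infty}d_T(\pi,\sigma)\le\frac1{2\lambda}.
$$
*Moreover, let the reward rate take values in $[0,1]$ and be weighted at time $s$ by $g(s)$, where $g:[0,\infty)\to[0,1]$ is nonincreasing and integrable. For all such rewards and weights, the expected total rewards of $\pi$ and $\sigma$ differ by at most $1/(2\lambda)$.*

*Proof.* Apply (4.4) with $\alpha=0$. For the second statement, write $g(s)=\int_0^1I\{g(s)>v\}\,dv$. For each $v>0$, the set $\{g>v\}$ is empty or a bounded interval starting at $0$. $\square$

Thus one policy covers all finite horizons and all positive discount rates, including constrained problems in which different criteria use different discount rates.

The next corollary concerns the additional Poisson decision epochs used by Piunovskiy (2015) for total costs. It needs no lower bound on $q$.

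**Corollary 4.8.** *Let $\gamma>0$, and allow actions to be changed at jump epochs and at additional Poisson epochs of rate $\gamma$. For every strategy $\pi$, there is a strategy of this type whose undiscounted occupation measure on $X\times A$ differs from that of $\pi$ by at most $1/(2\gamma)$, on every set and at every finite horizon.*

*Proof.* Enlarge the state space to $X\times\{0,1\}$, and let the second coordinate flip at rate $\gamma$. A strategy that applies $\pi$ to the first coordinate and ignores the flips has the same occupation measures on $X\times A$ as $\pi$. All jump rates of the enlarged model are at least $\gamma$, so Corollary 4.7 applies. $\square$

## 5. Sharpness of the reduction

In this section and the next, occupation measures are undiscounted unless a discount rate is indicated.

**Theorem 5.1.** *For every $\lambda>0$, there are a Borel CTJMDP with $q\equiv\lambda$ and a nonrandomized strategy $\pi$ such that every ESMDP strategy $\sigma$ satisfies $\sup_Td_T(\pi,\sigma)\ge1/(2\lambda)$.*

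*Proof.* By rescaling time, we may take $\lambda=1$. Let $D(x)=A=[0,\infty)$, and let $X$ be the set of finite sequences of actions. The process starts at the empty sequence. Under action $a$, it jumps from $x$ to $(x,a)$ at rate 1. Let $\pi$ use action $s$ at time $s$. Under $\pi$, the actions $a_n=t_{n+1}$ are the arrival times of a unit Poisson process.

Suppose that $c=\sup_Td_T(\pi,\sigma)<\infty$, and let $B\subseteq A^k$ be Borel. Under either strategy, the expected time up to $T$ spent in states whose first $k$ entries form a point of $B$ is
$$
T\,\mathbb P\{(a_0,\dots,a_{k-1})\in B\}+O(1).
$$
Hence $(a_n)$ has the law of unit Poisson arrival times under $\sigma$ as well.

From now on all expectations refer to $\sigma$. The times $\eta_n$ are independent unit exponentials, and $\eta_n$ is independent of $(\tau_n,a_0,\dots,a_n)$. Thus $\mathbb E[\tau_n|a_0]=n$ and $\mathbb E[a_n|a_0]=a_0+n$, so that
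$$
\mathbb E[\tau_{n+1}-a_n\mid a_0,\eta_n]=\eta_n-a_0.
$$
By Jensen's inequality,
$$
\mathbb E(\tau_{n+1}-a_n)^+\ge\mathbb E(\eta_n-a_0)^+=\tfrac12. \tag{5.1}
$$

Consider the set $\{a\le T\}$. We have $H^\pi_T\{a\le T\}=T=\sum_n\mathbb P\{a_n\le T\}$. Since $\mathbb E(\eta_n\wedge v)=\mathbb P\{\eta_n\le v\}$ for $v\ge0$, we also have $H^\sigma_T\{a\le T\}=\sum_n\mathbb P\{a_n\le T,\ \tau_{n+1}\le T\}$. Therefore
$$
c\ge\sum_n\mathbb P\{a_n\le T<\tau_{n+1}\}.
$$
Integrate over $0\le T\le(1+\varepsilon)m$, keep the terms with $n<m$, and use (5.1). This gives
$$
(1+\varepsilon)mc\ge\frac m2-m\,\mathbb E\big(\tau_m-(1+\varepsilon)m\big)^+.
$$
The last expectation is at most $\mathbb E(\tau_m-m)^4/(\varepsilon m)^3=O(1/m)$. Letting $m\to\infty$ and then $\varepsilon\to0$ yields $c\ge1/2$. $\square$

**Remark 5.2.** In this model with $\lambda=1$, the equality $H^\sigma_{\alpha,\infty}=H^\pi_{\alpha,\infty}$ forces $a_0$ to be exponential with rate $1+\alpha$. Under $\pi$, it is exponential with rate 1, and the state records $a_0$ forever. Hence every ESMDP strategy that is exact for some $\alpha>0$ has $\liminf_Td_T(\pi,\sigma)/T>0$.

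**Example 5.3.** The coefficient 1 of the integral in (4.4) cannot be decreased. Take one state, $A=[0,\infty)$, and $q\equiv0$, and let $\pi$ use action $s$ at time $s$. For $\alpha=0$, the integral equals $T$. An ESMDP strategy selects a single action $a_0$. The set $\{a\ge m\}$ shows that $\liminf_Td_T/T\ge\mathbb P\{a_0<m\}$ for every $m$. Hence $d_T/T\to1$.

**Example 5.4.** The policy must observe time. Let two states alternate at rate 1 under both actions 0 and 1. Let $\pi$ use action 1 on the intervals $[4^j,2\cdot4^j)$, $j\ge1$, and action 0 elsewhere.

Suppose that $\sigma$ ignores sojourn times. The probability that it uses action 1 at time $s$ is $p(s)=\sum_np_ne^{-s}s^n/n!$, where $p_n\in[0,1]$. With $N_s$ a Poisson variable of mean $s$, we have $|p'(s)|\le\mathbb E|N_s-s|/s\le s^{-1/2}$.

Take $s=4^j$ and $h=\sqrt s/4$. The expected time with action 1 in $[s,s+h]$, minus that in $[s-h,s]$, equals $h$ under $\pi$. Under $\sigma$ it is at most $h^2/\sqrt{s-h}\le h/2$. Thus $d_{s-h}+2d_s+d_{s+h}\ge\sqrt s/8$. The error of $\sigma$ is therefore of order at least $\sqrt T$ along a sequence of horizons, whereas Corollary 4.7 gives the bound $1/2$ for a timed policy.

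## 6. Average rewards

For a bounded measurable reward rate $r$, the lower and upper average rewards are the $\liminf$ and $\limsup$ of $T^{-1}\int r\,dH_T$ as $T\to\infty$. Consider the following condition on a strategy $\pi$.

**Condition 6.1.** For every $c>0$, $H^\pi_T\{q\le c/T\}=o(T)$ as $T\to\infty$.

Every strategy satisfies this condition if the jump rates have a positive lower bound. It also holds if $X$ is countable, $\inf_{a\in D(x)}q(x,a)>0$ for each $x$, and the state marginals of $H^\pi_T/T$, $T\ge1$, are tight.

**Theorem 6.2.** *If $\pi$ satisfies Condition 6.1, there is a timed Markov policy $\sigma$ with $d_T(\pi,\sigma)=o(T)$. In particular, $\pi$ and $\sigma$ have the same lower and the same upper average rewards for every bounded measurable reward rate.*

*Proof.* Take $\sigma$ from Theorem 4.6 with $\alpha=0$. Since $\sigma$ does not depend on $\lambda$, we may use $\lambda=c/T$ in (4.4). Then
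$$
\frac{d_T(\pi,\sigma)}T\le\frac1{2c}+\frac{H^\pi_T\{q\le c/T\}}T.
$$
Let $T\to\infty$ and then $c\to\infty$. $\square$

The next theorem shows that Condition 6.1 is exact for a class of models.

**Theorem 6.3.** *Suppose that $q(\cdot|x,a)$ does not depend on $a$ and that two actions 0 and 1 are available at every state. Then every strategy $\pi$ admits an ESMDP strategy $\sigma$ with $d_T(\pi,\sigma)=o(T)$ if and only if Condition 6.1 holds.*

*Proof.* The state process $X_s$ is a jump Markov process whose law does not depend on the strategy. Hence Condition 6.1 does not depend on it either. Sufficiency follows from Theorem 6.2.

Suppose that the condition fails. There are $c>0$, $\varepsilon>0$, and $T_j\to\infty$ with $H_{T_j}\{q\le c/T_j\}\ge2\varepsilon T_j$. Thus, for some $s_j\in[\varepsilon T_j,T_j]$, with probability at least $\varepsilon$ the process has not exploded by time $s_j$ and $q(X_{s_j})\le c/T_j$. With probability at least $\varepsilon e^{-2c}$, it also makes no jump in $[s_j,3s_j]$. Passing to a subsequence, assume that $s_{j+1}\ge3s_j$.

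Let $\pi$ use action 1 on the intervals $[2s_j,3s_j)$ and action 0 elsewhere. On the event just described, an ESMDP strategy keeps one action throughout $[s_j,3s_j]$. It therefore disagrees with $\pi$ on an entire half of this interval. Hence
$$
d_{s_j}+2d_{2s_j}+d_{3s_j}\ge\varepsilon e^{-2c}s_j,
$$
and $d_T$ is not $o(T)$. $\square$

Feinberg (2004, §9) proposed the assumption $\inf_{a\in D(x)}q(x,a)>0$ for each $x$. By Theorem 4.6(ii), it suffices for total occupation measures. For average rewards, it does not even preserve the optimal value.

**Theorem 6.4.** *There is a countable CTJMDP with two actions, jump rates $0<q(x,a)\le1$ that do not depend on $a$, and reward rates in $\{0,1\}$, with the following properties.*

(i) *Every ESMDP strategy has average reward 0.*

(ii) *For every $\varepsilon>0$, some nonrandomized strategy that depends only on the current state and the time since the last jump has lower average reward at least $1-\varepsilon$.*

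*Proof.* The states are $1,2,\dots$ and two trap states, which alternate at rate 1 and earn nothing. The process starts at state 1. The jump rate at state $i$ is $1/m_i$, where $m_i=2^{i^2}$.

Let $2^k\le i<2^{k+1}$. Under action 0 at state $i$, the reward rate is 0 and the next state is uniform on $\{2^{k+1},\dots,2^{k+2}-1\}$. Under action 1, the reward rate is 1 and the next state is a trap state.

An ESMDP strategy earns rewards during at most one sojourn, whose length is almost surely finite. Bounded convergence gives (i).

For (ii), use action 1 during the first $\theta_i=\varepsilon2^{-i}m_i$ time units in state $i$, and action 0 afterwards. Each state $i$ is visited at most once, and with probability at most $2^{-k}\le2/i$. The probability of ever entering the trap is at most $\sum_i\theta_i/m_i=\varepsilon$.

For large $T$, let $j$ be the largest integer with $\theta_j<T$. Then $j\to\infty$ as $T\to\infty$. Before time $T$, action 0 is not used in states $i>j$. The expected time up to $T$ spent under action 0 outside the trap is therefore at most
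$$
\sum_{i<j}m_i+\frac{2T}j\le2m_{j-1}+\frac{2T}j=\frac{4\cdot2^{-j}\theta_j}{\varepsilon}+\frac{2T}j=o(T).
$$
The rates are bounded, so there is no explosion. Hence the expected reward up to time $T$ is at least $(1-\varepsilon)T-o(T)$. $\square$

## 7. Conclusion

The exact discounted reduction is the infinite-horizon part of a stronger statement, in which one policy acting at jump epochs follows a given strategy over all horizons. Without discounting, and with jump rates at least $\lambda$, the worst-case error is exactly $1/(2\lambda)$. For average rewards, the reduction holds under Condition 6.1 and can fail under a statewise lower bound on the rates.

The optimality of the constant $1/2$ was proved for occupation measures, uniformly over horizons, in a model with uncountable state and action spaces. We have not determined the best constant for finite models, or for optimal values with a single reward and a single horizon. The necessity of Condition 6.1 was proved only for the models in Theorem 6.3.

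## References

Brémaud, P., L. Massoulié. 1996. Stability of nonlinear Hawkes processes. *Ann. Probab.* **24** 1563–1588.

Burke, P. J. 1956. The output of a queuing system. *Oper. Res.* **4** 699–704.

Butkova, Y., H. Hatefi, H. Hermanns, J. Krčál. 2015. Optimal continuous time Markov decisions. arXiv:1507.02876.

Derman, C., R. E. Strauch. 1966. A note on memoryless rules for controlling sequential control processes. *Ann. Math. Statist.* **37** 276–278.

Feinberg, E. A. 2002. Constrained finite continuous-time Markov decision processes with average rewards. *Proc. 2002 IEEE Conf. Decision and Control*, 3805–3810.

Feinberg, E. A. 2004. Continuous time discounted jump Markov decision processes: A discrete-event approach. *Math. Oper. Res.* **29** 492–524.

Feinberg, E. A. 2012. Reduction of discounted continuous-time MDPs with unbounded jump and reward rates to discrete-time total-reward MDPs. *Optimization, Control, and Applications of Stochastic Systems.* Birkhäuser, 77–97.

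Feinberg, E. A., M. Mandava, A. N. Shiryaev. 2022. Sufficiency of Markov policies for continuous-time jump Markov decision processes. *Math. Oper. Res.* **47** 1266–1286.

Gaver, D. P., P. A. W. Lewis. 1980. First-order autoregressive gamma sequences and point processes. *Adv. Appl. Probab.* **12** 727–745.

Guo, X., Y. Zhang. 2017. Constrained total undiscounted continuous-time Markov decision processes. *Bernoulli* **23** 1694–1736.

Last, G., M. Penrose. 2018. *Lectures on the Poisson Process.* Cambridge University Press.

Lewis, P. A. W., G. S. Shedler. 1979. Simulation of nonhomogeneous Poisson processes by thinning. *Naval Res. Logist. Quart.* **26** 403–413.

Neuhäußer, M. R., M. Stoelinga, J.-P. Katoen. 2009. Delayed nondeterminism in continuous-time Markov decision processes. *Proc. FoSSaCS 2009*, Lecture Notes in Comput. Sci. **5504** 364–379.

Piunovskiy, A. 2015. Randomized and relaxed strategies in continuous-time Markov decision processes. *SIAM J. Control Optim.* **53** 3503–3533.

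Piunovskiy, A. 2018. Realizable strategies in continuous-time Markov decision processes. *SIAM J. Control Optim.* **56** 473–495.

Piunovskiy, A., Y. Zhang. 2020. *Continuous-Time Markov Decision Processes: Borel Space Models and General Control Strategies.* Springer.

Popov, S., A. Teixeira. 2015. Soft local times and decoupling of random interlacements. *J. Eur. Math. Soc.* **17** 2545–2593.

Rabe, M. N., S. Schewe. 2011. Finite optimal control for time-bounded reachability in CTMDPs and continuous-time Markov games. *Acta Inform.* **48** 291–315.

Zhong, T. 2026. The optimal cost of holding actions fixed in jump control. arXiv:2605.24878.
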